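# The Number of Collocation Points Needed for High-Dimensional Fokker–Planck Equations with Lipschitz Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural solver for the Fokker–Planck (FP) equation sees the drift $f$ and the diffusion matrix $D$ only at its collocation points. We determine, up to a factor $d^{o(1)}$ in the exponent, how many such points are needed in dimension $d$ by the best method whose output makes no further use of the coefficients. We consider uniformly elliptic equations with dimension-free first-derivative bounds and a standard Gaussian initial density, and measure the error in total variation at a fixed time. For a fixed small tolerance, the worst-case number $N$ of points satisfies
$$\log N=(\sqrt d+\Lambda)\,d^{o(1)},$$
where $\Lambda$ bounds the squared Frobenius norm of $\nabla D$. Thus the number of points is subexponential whenever $\Lambda\le d^{1-c}$, with no convexity, sparsity or weak coupling of the drift. General state-dependent noise makes it nearly exponential. The upper bound is attained by adaptive sampling and linear least squares, and its output is a generative model. Even for $D=I$, points chosen in advance must number at least $e^{cd}$, and making the probability flow residual smaller than a fixed constant takes at least $e^{d/\log d}$ points.

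## 1. Introduction

The FP equation governs the probability density of a stochastic dynamical system. In molecular, chemical and financial models the state has many components, and grid methods become too expensive. The usual alternative is to train a generative model on collocation points that follow the probability mass.

Adaptive sampling from a normalizing flow was developed for stationary FP equations in [2]. The probability flow formulation was used for time-dependent problems in [3, 4], and a score-based formulation in [5]. Wu and Liao [1] combine the probability flow residual with adaptive sampling. They bound the Kullback–Leibler (KL) error by the residual under the model's own density, an estimate closely related to [6]. Their tests reach dimension one hundred with a sampling budget that does not grow with the dimension. These results leave open how many collocation points a general equation requires, whether adaptivity is needed, and whether a small residual costs more than an accurate solution.

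In information-based complexity, the curse of dimensionality means that the number of evaluations grows exponentially in $d$ at a fixed tolerance [7]. Results on overcoming it for Kolmogorov equations, such as [8], concern expectations and assume coefficients with a compact representation. An arbitrary Lipschitz drift need not have one.

The closest work is by Baliga [9], on learning a distribution from independent samples. It assumes a bounded Hessian of the log-density and a bounded posterior covariance under every Gaussian observation. In that class the law costs $d^{\Theta(\sqrt d)}$ samples in total variation, and the score costs $e^{\Theta(d)}$. Our exponents for constant diffusion parallel these two, and our lower bounds also use high-frequency Gaussian fields. Here, however, all assumptions are on the coefficients, and neither property is assumed of the solution. The noise may depend on the state, and the lower bounds hold against exact evaluations at adaptively chosen points.

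We prove three results for the class in Assumption 1, with a standard Gaussian initial density, a fixed terminal time, a fixed small tolerance and large $d$.

1. For every $\tau>0$, an explicit adaptive method uses at most $\exp((\sqrt d+\Lambda)d^{4\tau})$ points (Theorem 7). Its output can be sampled at comparable cost. We make no claim about the cost of evaluating its density pointwise.
2. Every method needs at least $\exp(\sqrt d+\Lambda/\log^2d)$ points (Theorem 9). So for $\Lambda=d^\mu$ with $0\le\mu\le1$,
$$\log N=d^{\max\{1/2,\,\mu\}+o(1)}.$$
3. For $D=I$, a small probability flow residual needs at least $e^{d/\log d}$ points (Theorem 10), and a non-adaptive method needs at least $e^{cd}$ (Theorem 11).

The upper bound has two main steps. First, the residual estimate lets us replace the last part of the driving noise by an independent copy, over a time of order $1/(\sqrt d+\Lambda)$. Second, after conditioning on a slightly perturbed copy of the noise, the resulting law has denoisers that are nearly polynomials, jointly in the state and the conditioning variable.

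Several tools come from earlier work. Freezing coefficients over a final interval appears in [12], and short-time entropy comparison of different diffusions in [13]. Iterating a Poincaré inequality underlies the higher-order Stein kernels of [14]. Polynomial regression of denoisers is used in [9, 10, 11]. Our sampler is discretized stochastic localization [15], analyzed as in [16]. The advantage of adaptive information for ordinary differential equations goes back to Kacewicz [17].

Section 2 states the problem and Section 3 describes the method. Section 4 proves its error bound. Section 5 constructs the test problems that give the lower bounds, and Section 6 concludes.

## 2. Problem setup

Let $\gamma$ denote the standard Gaussian law and its density. Consider
$$dX_t=f(X_t,t)\,dt+G(X_t,t)\,dW_t,\qquad G=(2D)^{1/2},\qquad X_0\sim\gamma .$$
The density $p_t$ of $X_t$ solves
$$\partial_tp_t=-\nabla\cdot(p_tf)+\nabla\cdot\{\nabla\cdot(p_tD)\},\qquad p_0=\gamma. \tag{1}$$
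We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for the Frobenius norm of an array. The numbers $L\ge2$ and $T>0$ are fixed throughout.

**Assumption 1 (The class $\mathcal C_d(\Lambda)$).** Let $0\le\Lambda\le L^2d$. The drift $f$ and the symmetric matrix $D$ are smooth on $\mathbb R^d\times[0,T]$, with bounded spatial derivatives of every positive order. For all $(x,t)$ and all unit vectors $v$,
$$|f(0,t)|\le L\sqrt d,\qquad \|\nabla f\|\le L,\qquad |\partial_tf|\le L(\sqrt d+|x|),$$
$$L^{-1}I\preceq D\preceq LI,\qquad \|\partial_tD\|_F\le L\sqrt d,$$
$$\|\partial_vD\|_F\le L,\qquad \|\nabla(Dv)\|_F\le L,\qquad \|\nabla D\|_F^2\le\Lambda. \tag{2}$$

No estimate below depends on the bounds for higher derivatives. The case $\Lambda=0$ is additive noise, possibly time-varying. For $\Lambda=L^2d$, the last condition in (2) follows from the first. If $D=\operatorname{diag}(\phi(x))$, where $\phi$ is $L$-Lipschitz and has $m$ non-constant components, then (2) holds with $\Lambda=L^2m$. So $\Lambda$ counts, roughly, the state-dependent noise components.

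A *collocation method with $N$ points* is a randomized procedure that evaluates $(f,D)$ exactly at no more than $N$ points $(x,t)$ and returns a density $\hat p$. Each point may depend on the earlier answers. The output depends on the coefficients only through these answers, as a trained network does. The method is *non-adaptive* if its points do not depend on the answers.

Let $N(\epsilon,d,\Lambda)$ be the least $N$ for which some method satisfies
$$\mathbb P\{\mathrm{TV}(\hat p,p_T)\le\epsilon\}\ge 2/3\quad\text{for every }(f,D)\in\mathcal C_d(\Lambda), \tag{3}$$
where $\mathrm{TV}$ is half the $L^1$ distance. By Pinsker's inequality, lower bounds for (3) also apply to either direction of the KL divergence.

A *flow* is a smooth velocity $u$ together with smooth positive probability densities $\hat p_t$ such that $\partial_t\hat p_t+\nabla\cdot(\hat p_tu)=0$ and $\hat p_0=\gamma$. Following [1], its residual and its time-integrated adaptive loss are
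$$\mathcal R=u-f+\nabla\cdot D+D\nabla\log\hat p_t,\qquad \mathcal L=\int_0^T\!\!\int|\mathcal R|^2\,\hat p_t\,dx\,dt. \tag{4}$$

## 3. Adaptive training of a conditional generative model

Fix $\epsilon,\tau\in(0,1)$ and let $d$ be large.

### 3.1. Adaptive sampling with decoupled noise

Put $J=d^3$, $h=T/J$ and $t_i=ih$. Let $s$ be the largest multiple of $h$ with
$$s\le c_0\epsilon^2/(\sqrt d+\Lambda), \tag{5}$$
where $c_0=c_0(L,T)$ is a small constant. Write $t_*=T-s=i_*h$.

Let $w=(w_0,\dots,w_J,w'_{i_*},\dots,w'_{J-1})$ be a vector of $d$-dimensional blocks. Its dimension is $n\le3d^4$. The collocation points are the points $(x_i,t_i)$, $i<J$, of the Euler trajectory
$$x_0=w_0,\qquad x_{i+1}=x_i+hf(x_i,t_i)+\sqrt h\,G(x_i,t_i)w_{i+1}.$$
With $\tilde G=(2D-L^{-1}I)^{1/2}$, define
$$F_0(w)=x_{i_*}+sf(x_{i_*},t_*)+\sqrt h\sum_{i=i_*}^{J-1}\tilde G(x_i,t_i)\,w_i'. \tag{6}$$
The coefficients in the last sum are read along the trajectory, but they multiply fresh noise. Let $F(w)$ be the projection of $F_0(w)$ onto the ball of radius $d$. One value of $F$ costs $J$ collocation points. Our intermediate target is
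$$\nu=\operatorname{Law}\big(F(w)+\lambda_*^{-1/2}Z\big),\qquad \lambda_*=L/s,$$
where $w$ and $Z$ are independent standard Gaussian vectors. For large $d$ we have $1\le\lambda_*\le d^2$.

### 3.2. The conditional model

Set
$$\delta=d^{-2\tau}/\lambda_*,\qquad j=\lceil26/\tau\rceil,\qquad K=\lceil\delta^{-1}\log^2d\rceil,\qquad Q=d^5,\qquad \kappa=\lambda_*/Q.$$
Split the noise as $w=\sqrt{1-\delta}\,A+\sqrt\delta\,B$, with $A,B$ independent standard Gaussian vectors in $\mathbb R^n$. For an independent Brownian motion $\mathcal B$ in $\mathbb R^d$, put
$$\Theta_\lambda=\lambda F(w)+\mathcal B_\lambda,\qquad m_i(A,\Theta_{i\kappa})=\mathbb E[F(w)\mid A,\Theta_{i\kappa}].$$
Then $\Theta_{\lambda_*}/\lambda_*$ has law $\nu$. Given estimates $\hat m_i$, the model draws $A$ and independent standard Gaussian vectors $\xi_i$, and runs
$$\hat\Theta_0=0,\qquad \hat\Theta_{i+1}=\hat\Theta_i+\kappa\,\hat m_i(A,\hat\Theta_i)+\sqrt\kappa\,\xi_i,\qquad 0\le i<Q. \tag{7}$$

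### 3.3. The algorithm

**Algorithm 1.**

1. Draw $N_0=\lceil\exp(\lambda_*d^{3\tau})\rceil$ independent copies of $(A,B)$. For each, compute $F(w)$ and simulate $(\Theta_{i\kappa})_{i<Q}$.
2. For each $i<Q$, regress each coordinate of $F(w)$ by least squares on the polynomials of degree at most $K+j$ in $(A,\Theta_{i\kappa})$. Clip the fitted functions to $[-d,d]$, and call the result $\hat m_i$.
3. Return the law $\hat p$ of $\hat\Theta_Q/\lambda_*$ under (7).

Only Step 1 uses the coefficients. Training and sampling take a number of arithmetic and standard matrix operations that is polynomial in $N_0$.

## 4. Approximation analysis and error bound

### 4.1. Notation and known estimates

Constants $c,C$ depend only on $L$ and $T$, and a subscript marks any further dependence. "Large $d$" means $d\ge d_0(L,T,\epsilon,\tau)$, uniformly in $\Lambda$. For a random vector, $\operatorname{Var}$ is the sum of the variances of its coordinates.

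We use the residual estimate in the following form. It is a special case of [6, Theorem 1.1]; compare [1, Lemma 5].

**Lemma 2 (Residual estimate).** Let $(f,D)\in\mathcal C_d(\Lambda)$. Let $\hat f$ be locally bounded, and let $\hat D$ be a continuous positive definite matrix function of time. Suppose that $p_t$ and $\hat p_t$ are probability solutions of the FP equations with coefficients $(f,D)$ and $(\hat f,\hat D)$. Suppose that they start at time $t_0$ from the same probability measure, which may be a point mass. Define $\mathcal R$ by (4) with $u=\hat f-\hat D\nabla\log\hat p_t$. Then
$$D_{KL}(\hat p_t\|p_t)\le\frac L2\int_{t_0}^t\!\int|\mathcal R|^2\,\hat p_r\,dx\,dr .$$

Every flow is covered, by taking $\hat D=I$ and $\hat f=u+\nabla\log\hat p_t$.

We also use four standard results. For a random matrix $U$ and $p\ge2$, write $\|U\|_p=(\mathbb E\|U\|_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten norm.

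**(F1)** If $\mathbb E[V\mid U]=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$ [18].

**(F2)** For fixed matrices $U_k$ and independent standard Gaussians $g_k$, the noncommutative Khintchine inequality [19] gives
$$\Big\|\sum g_kU_k\Big\|_p\le C_p\max\Big\{\big\|(\textstyle\sum U_kU_k^T)^{1/2}\big\|_{S_p},\ \big\|(\textstyle\sum U_k^TU_k)^{1/2}\big\|_{S_p}\Big\}.$$

**(F3)** For a bounded random vector $Y$ and an independent standard Gaussian $Z$, the mutual information between $Y$ and $\sqrt\lambda Y+Z$ has derivative in $\lambda$ equal to half the minimum mean square error of estimating $Y$ [20].

**(F4)** Suppose that a response lies in $[-b,b]$ and has regression function $m$. Least squares on $N_0\ge2$ independent observations over a linear space $\mathcal V$, clipped to $[-b,b]$, satisfies [21, Theorem 11.3]
$$\mathbb E\|\hat m-m\|_{L^2}^2\le Cb^2\,\frac{\dim\mathcal V\,\log N_0}{N_0}+8\inf_{q\in\mathcal V}\|q-m\|_{L^2}^2 .$$

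Finally, a positive definite matrix function $M$ satisfies
$$\partial\sqrt M=\int_0^\infty e^{-r\sqrt M}(\partial M)e^{-r\sqrt M}\,dr .$$
Hence $G$ and $\tilde G$ obey the derivative bounds imposed on $D$, up to a factor $C$. The same formula shows that the square root is $C$-Lipschitz in the Frobenius norm on $\{M\succeq L^{-1}I\}$.

### 4.2. Accuracy and regularity of the decoupled trajectory

**Lemma 3 (Decoupling).** For $s\le\min\{1,T\}$,
$$\mathrm{TV}(p_T,\nu)\le C\big(s\Lambda+s^2d+dh/s\big)^{1/2}+C/d.$$

*Proof.* **Step 1: a Gaussian approximation of the last transition.** Condition on $X_{t_*}=x$. In Steps 1 and 2 we measure time from $t_*$. Put $b=f(x,0)$ and $d_x=d+|x|^2$.

Let $\Sigma_t$ solve
$$\dot\Sigma_t=2\bar D_t,\qquad \Sigma_0=0,\qquad \bar D_t=\int D(y,t)\,\mathcal N(x+tb,\Sigma_t)(dy).$$
The right-hand side is bounded, continuous and positive definite. So Peano's theorem gives a solution, and $(2t/L)I\preceq\Sigma_t\preceq2LtI$. The process
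$$\bar X_t=x+tb+\int_0^t(2\bar D_r)^{1/2}dW_r$$
has density $\hat p_t=\mathcal N(x+tb,\Sigma_t)$, which solves the FP equation with coefficients $(b,\bar D_t)$.

Write $E=D-\bar D_t$. Assumption 1 and the Gaussian Poincaré inequality give
$$\mathbb E|f(\bar X_t,t)-b|^2\le Ct\,d_x,\qquad \mathbb E\|E(\bar X_t,t)\|_F^2\le2Lt\Lambda. \tag{8}$$
The residual of $\hat p_t$ is $b-f+\nabla\cdot E+E\nabla\log\hat p_t$. For a vector field $V$, Gaussian integration by parts gives
$$\int(\nabla\cdot V+V\cdot\nabla\log\hat p_t)^2\hat p_t=\int\big(V\cdot\Sigma_t^{-1}V+\operatorname{tr}[(\nabla V)^2]\big)\hat p_t .$$
Apply this to each row of $E$ and sum. By (8), the total is at most $(L^2+1)\Lambda$. Lemma 2 therefore yields
$$D_{KL}\big(\hat p_s\,\|\operatorname{Law}(X_s\mid X_0=x)\big)\le C(s\Lambda+s^2d_x). \tag{9}$$

**Step 2: reading the covariance along a trajectory.** Drive $X$ and $\bar X$ by the same Brownian motion, and put $e(t)=\mathbb E|X_t-\bar X_t|^2$. Itô's isometry and (8) give
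$$e(t)\le C\int_0^te(r)\,dr+C(t^2\Lambda+t^3d_x).$$
Thus $e(t)\le C(t^2\Lambda+t^3d_x)$. By (2) and (8),
$$\mathbb E\|D(X_t,t)-\bar D_t\|_F^2\le C(s\Lambda+s^2d_x),\qquad t\le s.$$
The random matrix $\Sigma'=2\int_0^sD(X_t,t)\,dt$ consequently satisfies
$$s^{-2}\,\mathbb E\|\Sigma'-\Sigma_s\|_F^2\le C(s\Lambda+s^2d_x). \tag{10}$$
Two Gaussian laws whose covariances have spectrum in $[2s/L,2Ls]$ satisfy
$$D_{KL}\big(\mathcal N(m,\Sigma)\|\mathcal N(\tilde m,\tilde\Sigma)\big)\le C\big(s^{-1}|m-\tilde m|^2+s^{-2}\|\Sigma-\tilde\Sigma\|_F^2\big). \tag{11}$$

Return to the original time variable. Let $\nu'$ be the average, over the whole trajectory, of the laws $\mathcal N(X_{t_*}+sf(X_{t_*},t_*),\Sigma')$. Combine (9)–(11) with Pinsker's inequality, the convexity of TV and $\mathbb E|X_{t_*}|^2\le Cd$. This gives
$$\mathrm{TV}(p_T,\nu')\le C(s\Lambda+s^2d)^{1/2}.$$

**Step 3: discretization.** Couple the Euler trajectory to $X$ through the initial value and the Brownian increments. The matrix $G$ is $C$-Lipschitz in the Frobenius norm, and $\mathbb E|X_t-X_r|^2\le Cd|t-r|$. The usual Gronwall argument therefore gives
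$$\sup_t\mathbb E|X_t-x_{\lfloor t/h\rfloor}|^2\le Cdh.$$
Given the Euler trajectory, $F_0(w)+\lambda_*^{-1/2}Z$ is Gaussian, with mean $x_{i_*}+sf(x_{i_*},t_*)$ and covariance $2h\sum_{i=i_*}^{J-1}D(x_i,t_i)$. By (11), its law is within $C(dh/s)^{1/2}$ of $\nu'$ in TV. Finally $\mathbb E|F_0|^2\le Cd$, so $\mathbb P\{F\ne F_0\}\le C/d$. ∎

With state-dependent noise, $F$ need not be globally Lipschitz. The next lemma shows that its Jacobian is nevertheless smaller than any fixed power of $d$, with very high probability.

**Lemma 4 (Jacobian moments).** For every $p\ge2$, we have $\mathbb E\|\nabla F(w)\|^p\le C_p\,d$.

*Proof.* The projection is 1-Lipschitz, so it suffices to treat $F_0$. Attach an independent random sign to each block of $w$, and multiply the corresponding columns of every Jacobian by that sign. Singular values are unchanged.

Let $\mathsf J_i$ be the signed Jacobian of $x_i$, and let $\mathsf P_i$ be the matrix of $w\mapsto w_i$. Put $V_k=\nabla(Ge_k)(x_i,t_i)$. Then
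$$\mathsf J_{i+1}=(I+h\nabla f)\mathsf J_i+\sqrt h\Big(\sum_kw_{i+1,k}V_k\mathsf J_i\pm G\,\mathsf P_{i+1}\Big).$$
The bracket has mean zero given the earlier blocks and signs.

The first two bounds in (2), applied to $G$, say that
$$\sum_kV_k^TV_k\preceq CI,\qquad \sum_kV_kV_k^T\preceq CI.$$
Apply (F2) conditionally, with $U_k=V_k\mathsf J_i$. The second term of the maximum is at most $C\|\mathsf J_i\|_{S_p}$.

For the first term, let $(y_a)$ and $(z_b)$ be orthonormal eigenbases of $\sum_kV_k\mathsf J_i\mathsf J_i^TV_k^T$ and of $\mathsf J_i\mathsf J_i^T$. The eigenvalues of the former matrix are obtained from those of the latter by the nonnegative matrix with entries $\sum_k(y_a^TV_kz_b)^2$. Its row and column sums are at most $C$, so it has norm at most $C$ on $\ell^{p/2}$. Hence the first term is also at most $C\|\mathsf J_i\|_{S_p}$.

Since $\|G\mathsf P_{i+1}\|_{S_p}\le Cd^{1/p}$, (F1) gives
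$$\|\mathsf J_{i+1}\|_p^2\le(1+C_ph)\|\mathsf J_i\|_p^2+C_ph\,d^{2/p}.$$
As $\|\mathsf J_0\|_p=d^{1/p}$, it follows that $\|\mathsf J_i\|_p\le C_pd^{1/p}$ for all $i$. This bounds the Jacobian of the first two terms of (6).

Now condition on the unprimed blocks and their signs. The signed Jacobians of the summands in (6) are then martingale differences. The same estimate, with $\tilde G$ in place of $G$, bounds the squared $\|\cdot\|_p$ norm of each by $C_ph\,d^{2/p}$. Summing with (F1) gives $\|\nabla F_0\|_p\le C_pd^{1/p}$. The operator norm is at most the Schatten norm, which finishes the proof. ∎

### 4.3. Polynomial approximation of the denoisers

Let $\mathcal P_j$ be the polynomials of degree at most $j$ on $\mathbb R^d$, with the inner product and norm $\|\cdot\|_\gamma$ of $L^2(\gamma)$. Write $\mathsf T_yq=q(\cdot+y)$. On $\mathcal P_j$ we have $\mathsf T_y=\sum_{l\le j}(y\cdot\nabla)^l/l!$ and $\|y\cdot\nabla\|\le|y|\sqrt j$. Thus, for $R\ge1$,
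$$\|\mathsf T_y\|\le S:=e(R\sqrt j)^j\qquad\text{whenever }|y|\le R. \tag{12}$$

For a random vector $Y$ with $|Y|\le R$, define operators on $\mathcal P_j$ by
$$\mathsf M=\mathbb E\,\mathsf T_Y,\qquad \mathsf G=\mathbb E\,\mathsf T_Y^*\mathsf T_Y,\qquad \Gamma=(\mathsf M^{-1})^*\,\mathsf G\,\mathsf M^{-1}.$$
The operator $I-\mathsf M$ lowers the degree. So $\mathsf M$ is a bijection of each $\mathcal P_k$ with $k\le j$, and $\mathsf M^{-1}=\sum_{l\le j}(I-\mathsf M)^l$. Let $\iota\in\mathcal P_1$ be the first coordinate function, and put
$$\tilde q=\iota-\mathsf M^{-1}\sum_{l<j}(I-\Gamma)^l\iota. \tag{13}$$
This is a fixed noncommutative polynomial in $\mathsf M,\mathsf M^*,\mathsf G$, applied to $\iota$.

**Lemma 5 (Polynomial denoiser).** Let $0<\eta\le1/(4j+4)$. Suppose that every smooth vector-valued function $\phi$ satisfies
$$\operatorname{Var}\phi(Y)\le\eta\,\mathbb E\|\nabla\phi(Y)\|_F^2+\eta^jS^{-4}\sup_{|y|\le R}\|\nabla\phi(y)\|_F^2. \tag{14}$$
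Let $X=Y+Z$, where $Z$ is an independent standard Gaussian vector. Then
$$\mathbb E\big|\mathbb E[Y_1\mid X]-\tilde q(X)\big|^2\le C_jR\,\eta^{j/2}.$$

*Proof.* For a function $\psi$ of polynomial growth, let $\Psi_k(y)$ be the projection of $\mathsf T_y\psi$ onto $\mathcal P_k$ in $L^2(\gamma)$. The normalized Hermite coefficients $c_\alpha(y)$ of $\mathsf T_y\psi$ are smooth and satisfy $\partial_ic_\alpha=\sqrt{\alpha_i+1}\,c_{\alpha+e_i}$. Hence
$$\|\nabla\Psi_k(y)\|_F^2\le(k+1)\|\Psi_{k+1}(y)\|_\gamma^2. \tag{15}$$

First let $q\in\mathcal P_j$. Applying (12) twice gives
$$\sup_{|y|\le R}\|\mathsf T_yq\|_\gamma^2\le S^4\,\mathbb E\|\mathsf T_Yq\|_\gamma^2=S^4\,\mathbb E\,q(X)^2. \tag{16}$$
Put $\beta=2(j+1)\eta\le1/2$. By (14)–(16),
$$\operatorname{Var}(\mathsf T_Yq)\le\beta\,\mathbb E\|\mathsf T_Yq\|_\gamma^2=\beta\big(\|\mathsf Mq\|_\gamma^2+\operatorname{Var}(\mathsf T_Yq)\big).$$
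Therefore
$$\operatorname{Var}(\mathsf T_Yq)\le2\beta\|\mathsf Mq\|_\gamma^2,\qquad I\preceq\Gamma\preceq(1+2\beta)I. \tag{17}$$

Let $q_*(X)$ be the orthogonal projection of $Y_1$ onto $\{q(X):q\in\mathcal P_j\}$. From now on take
$$\psi(x)=\mathbb E[Y_1\mid X=x]-q_*(x).$$
Then $\mathbb E\psi(X)^2\le R^2$. By (16), $\|\mathsf T_y\psi\|_\gamma\le2S^2R$ for $|y|\le R$.

Fix $1\le k\le j$. Put $\bar\Psi_k=\mathbb E\Psi_k(Y)$ and $q=\mathsf M^{-1}\bar\Psi_k\in\mathcal P_k$. Orthogonality gives
$$0=\mathbb E[\psi(X)q(X)]=\|\bar\Psi_k\|_\gamma^2+\mathbb E\big\langle\Psi_k(Y)-\bar\Psi_k,\ \mathsf T_Yq-\mathsf Mq\big\rangle .$$
The Cauchy–Schwarz inequality and (17) imply $\|\bar\Psi_k\|_\gamma^2\le\operatorname{Var}\Psi_k(Y)$. Set $a_k=\mathbb E\|\Psi_k(Y)\|_\gamma^2$. By (14) and (15),
$$a_k\le2\operatorname{Var}\Psi_k(Y)\le\beta a_{k+1}+8(j+1)\eta^jR^2 .$$
Since $a_{j+1}\le R^2$, iteration gives $a_1\le C_j\eta^jR^2$. As $\psi(X)$ is orthogonal to $q_*(X)$ and to $X_1$,
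$$\mathbb E\psi(X)^2=\mathbb E[\psi(X)Y_1]=-\mathbb E[\psi(X)Z_1]\le a_1^{1/2}\le C_jR\,\eta^{j/2}.$$

It remains to compare $q_*$ with $\tilde q$. For $q\in\mathcal P_j$ we have $\mathbb E\,q(X)^2=\langle q,\mathsf Gq\rangle$ and $\mathbb E[Z_1q(X)]=\langle\iota,\mathsf Mq\rangle$. The normal equations thus give $q_*=\iota-\mathsf M^{-1}\Gamma^{-1}\iota$. So
$$\tilde q-q_*=\mathsf M^{-1}\Gamma^{-1}(I-\Gamma)^j\iota,$$
and (17) yields $\mathbb E(\tilde q-q_*)(X)^2\le(2\beta)^{2j}\le C_j\eta^{2j}$. ∎

We apply this lemma conditionally on $A$. The explicit form (13) then controls the dependence on $A$.

**Lemma 6 (Joint approximation).** For large $d$ and every $i<Q$, each coordinate of $m_i(A,\Theta_{i\kappa})$ is within mean square error $d^{-5}$ of a polynomial of degree at most $K+j$ in $(A,\Theta_{i\kappa})$.

*Proof.* It suffices to treat the first coordinate. Suppose first that $\lambda=i\kappa>0$, so that $d^{-5}\le\lambda\le\lambda_*$. Put
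$$Y=\sqrt\lambda\,F(w),\qquad X=\Theta_\lambda/\sqrt\lambda,\qquad R=d^2,\qquad \eta=d^{-\tau}.$$
Let $\tilde q_A$ be the polynomial (13) for the conditional law of $Y$ given $A$.

A product of conditional expectations given $A$ is the conditional expectation of a product over conditionally independent copies. Hence there is an integer $M$, depending only on $j$, such that
$$\tilde q_A=\mathbb E\big[\Phi(w^{(1)},\dots,w^{(M)})\mid A\big],\qquad w^{(l)}=\sqrt{1-\delta}\,A+\sqrt\delta\,B^{(l)}. \tag{18}$$
Here the $B^{(l)}$ are independent copies of $B$. The function $\Phi$ takes values in $\mathcal P_j$, and (12) gives $\|\Phi\|_\gamma\le d^{C_j}$.

**Dependence on the state.** The Gaussian Poincaré inequality in $B$ gives
$$\operatorname{Var}(\phi(Y)\mid A)\le\mathbb E\big[\Xi\,\|\nabla\phi(Y)\|_F^2\mid A\big],\qquad \Xi=\lambda_*\delta\|\nabla F(w)\|^2=\eta^2\|\nabla F(w)\|^2 .$$
So (14) holds conditionally whenever $\mathbb E[(\Xi-\eta)_+\mid A]\le\eta^jS^{-4}$. By Lemma 4, for every $p\ge1$,
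$$\mathbb E(\Xi-\eta)_+\le\eta\,\mathbb E(\Xi/\eta)^p\le C_p\,d^{1-p\tau}.$$
By Markov's inequality, the exceptional values of $A$ have probability smaller than any fixed power of $1/d$. On them, the conditional mean square error of $\tilde q_A(X)$ is at most $d^{C_j}$, by (12) and (18). Elsewhere Lemma 5 applies, and $\eta^{j/2}\le d^{-13}$. Thus
$$\lambda^{-1}\,\mathbb E\big|\mathbb E[Y_1\mid A,X]-\tilde q_A(X)\big|^2\le C_\tau d^{5+2-13}=C_\tau d^{-6}. \tag{19}$$

**Dependence on $A$.** Let $\bar w$ be the sum of the $w^{(l)}$, scaled to be standard Gaussian. Given all the $w^{(l)}$, the vector $A$ has law $\mathcal N(\rho\bar w,(1-\rho^2)I)$, where
$$\rho^2=\frac{1-\delta}{1-\delta+\delta/M}\le1-\frac\delta M .$$
By Mehler's formula, conditioning on the $w^{(l)}$ multiplies the Hermite component of degree $k$ of a function of $A$ by $\rho^k$. By duality and (18), the part of $A\mapsto\tilde q_A$ of Hermite degree above $K$ has $L^2$ norm at most $\rho^Kd^{C_j}$.

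Discard that part. By (12), this changes $\lambda^{-1/2}\tilde q_A(X)$ in mean square by at most
$$d^{C_j}\rho^{2K}\le d^{C_j}\exp(-\log^2d/M).$$
What remains is a polynomial of degree at most $K+j$ in $(A,\Theta_\lambda)$. Together with (19), this proves the claim for $i\ge1$.

For $i=0$, the function $\mathbb E[F_1(w)\mid A]$ already has the form (18) with $M=1$, and only the last argument is needed. ∎

### 4.4. Error bound

**Theorem 7 (Upper bound).** Fix $\epsilon,\tau\in(0,1)$. For large $d$ and every $(f,D)\in\mathcal C_d(\Lambda)$, Algorithm 1 achieves $\mathrm{TV}(\hat p,p_T)\le\epsilon$ with probability at least $1-d^{-1/2}$. Moreover,
$$\log N(\epsilon,d,\Lambda)\le\log(JN_0)\le(\sqrt d+\Lambda)\,d^{4\tau}.$$

*Proof.* The regression space $\mathcal V$ satisfies
$$\log\dim\mathcal V\le(K+j)\log(n+d+1)\le C\lambda_*d^{2\tau}\log^3d .$$
By (F4), Lemma 6 and the choice of $N_0$, each coordinate of each $\hat m_i$ has expected mean square error at most $d^{-4}$.

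Fix the training data, and compare (7) with the sequence $(A,\Theta_{i\kappa})_{i\le Q}$. This sequence is Markov, because the conditional law of $F$ given its past depends only on its current state. Let
$$e(\lambda)=\mathbb E\big|F-\mathbb E[F\mid A,\Theta_\lambda]\big|^2,$$
which is nonincreasing in $\lambda$.

Given $F$ and the past, an increment of $\Theta$ has law $\mathcal N(\kappa F,\kappa I)$. Write $\mathcal I$ for mutual information. The expected KL divergence between the true transition and the model transition at step $i$ is then
$$\frac\kappa2\,\mathbb E|F-\hat m_i|^2-\mathcal I\big(F;\Theta_{(i+1)\kappa}\mid A,\Theta_{i\kappa}\big).$$
Here $\mathbb E|F-\hat m_i|^2=e(i\kappa)+\mathbb E|m_i-\hat m_i|^2$. By (F3), the mutual information equals $\frac12\int_{i\kappa}^{(i+1)\kappa}e(\lambda)\,d\lambda$, which is at least $\frac\kappa2e((i+1)\kappa)$. The chain rule and the data processing inequality give
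$$D_{KL}(\nu\|\hat p)\le\frac\kappa2\,e(0)+\frac\kappa2\sum_{i<Q}\mathbb E|m_i-\hat m_i|^2 .$$
We have $e(0)\le d^2$, $\kappa\le d^{-3}$ and $\kappa Q\le d^2$. So the expectation of the right-hand side over the training data is at most $1/d$. By the inequalities of Markov and Pinsker, $\mathrm{TV}(\nu,\hat p)\le d^{-1/4}$ with probability at least $1-d^{-1/2}$.

By (5), $s\Lambda+s^2d\le2c_0\epsilon^2$ and $dh/s\to0$. For small $c_0$, Lemma 3 gives $\mathrm{TV}(p_T,\nu)\le\epsilon/2$. The bound on $JN_0$ follows from $\lambda_*\le C\epsilon^{-2}(\sqrt d+\Lambda)$. ∎

## 5. Hard test problems

All problems in this section are autonomous. The first three are random perturbations of the stationary Ornstein–Uhlenbeck (OU) equation, which has $f=-x$ and $D=I$.

### 5.1. A random field

Let $d^{1/4}\le k\le d/\log d$, $\omega=\sqrt{k/d}$ and $0<\sigma\le1$. With independent standard Gaussians $g_\alpha$, define
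$$H(x)=\sigma\sum_{\alpha\subset\{1,\dots,d\}}g_\alpha\varphi_\alpha(x),\qquad \varphi_\alpha(x)=\prod_{i\in\alpha}\sin(\omega x_i)\prod_{i\notin\alpha}\cos(\omega x_i).$$
Then $\Delta H=-kH$. If $\zeta$ is uniform on $\{\pm1\}^d$, then
$$\mathbb E\,H(x)H(y)=\sigma^2\,\mathbb E\cos(\omega\zeta\cdot(x-y)). \tag{20}$$
In particular, $H(x)\sim\mathcal N(0,\sigma^2)$ and $\nabla H(x)\sim\mathcal N(0,\sigma^2\omega^2I)$.

**Lemma 8.** The following hold as $d\to\infty$, uniformly in $k$ and $\sigma$.

(a) With probability $1-o(1)$, for $l=1,2,3$, all $x$ and all unit vectors $v_1,\dots,v_l$,
$$|\partial_{v_1}\cdots\partial_{v_l}H(x)|\le C\sigma\omega^l\sqrt{d\log d}.$$

(b) Suppose that at most $(d/k)^{k/5}$ adaptively chosen linear functionals of $g$ are observed. Then $g$ is conditionally Gaussian. The conditional variance of $H(x)$ is at most $\sigma^2$ everywhere, and its $\gamma$-average is $(1-o(1))\sigma^2$. The same holds for each $\omega^{-1}\partial_iH$.

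*Proof.* (a) By polarization, it suffices to take all the $v_i$ equal to $v$. Consider the Gaussian process $(\sigma\omega^l)^{-1}(\partial_v^lH)(y/\omega)$ on $[0,2\pi]^d\times\mathbb S^{d-1}$. By (20), its variance is $\mathbb E(\zeta\cdot v)^{2l}\le15$. By Khintchine's inequality, its canonical metric is at most $C(|y-y'|+|v-v'|)$. Its covering numbers at radius $r\le1$ are therefore at most $(Cd/r)^{2d}$. Dudley's bound and Gaussian concentration give the claim on one period, and hence everywhere.

(b) By induction on the observations, the conditional law of $g$ is Gaussian with covariance $I-\Pi$, where $\Pi$ projects onto the span of the observed functionals.

The $\varphi_\alpha$ are orthogonal in $L^2(\gamma)$ by parity. Their squared norms are
$$\mu_\alpha=q^{|\alpha|}(1-q)^{d-|\alpha|},\qquad q=\tfrac12(1-e^{-2\omega^2})\in[\omega^2/2,\omega^2].$$
The $\gamma$-average of the lost variance is thus $\sigma^2\sum_\alpha\mu_\alpha\Pi_{\alpha\alpha}$.

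Under the weights $\mu_\alpha$, the size $|\alpha|$ is binomial with mean at least $k/2$. So the sets with $|\alpha|<k/4$ contribute $o(1)$ to the sum. The other sets have $\mu_\alpha\le(k/d)^{k/4}$, and contribute at most $(k/d)^{k/4}\operatorname{tr}\Pi=o(1)$.

Finally, $\omega^{-1}\partial_iH$ is obtained from $H$ by a signed permutation of the $g_\alpha$, so the same argument applies to it. ∎

### 5.2. OU problems with perturbed drift or perturbed diffusion

**Theorem 9 (Lower bound).** There is $\epsilon_0=\epsilon_0(L,T)>0$ such that, for $\epsilon\le\epsilon_0$, large $d$ and $0\le\Lambda\le L^2d$,
$$\log N(\epsilon,d,\Lambda)\ge\sqrt d+\Lambda/\log^2d .$$
Together with Theorem 7, this gives $\log N(\epsilon,d,\Lambda)=(\sqrt d+\Lambda)d^{o(1)}$ for each fixed $\epsilon\in(0,\epsilon_0]$, uniformly in $\Lambda$.

*Proof.* Let $\sigma=\sigma(L,T)$ be a small constant, and let $\pi$ be the probability density proportional to $e^H\gamma$. Write $P_T$ for the transition operator of the equation under consideration.

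**Step 1: two families.** We show that, on the event of Lemma 8(a), each family lies in $\mathcal C_d(\Lambda)$ and satisfies
$$\|\pi P_T-\pi\|_{L^1}\le C\sigma^2. \tag{21}$$

*Perturbed drift.* Take $k=\sqrt{d/\log d}$, $f=-x+\nabla H$ and $D=I$. Lemma 8(a) gives $\|\nabla^2H\|\le C\sigma\le1/2$ and $|f(0)|\le\sqrt d$. So the equation lies in $\mathcal C_d(0)$. The density $\pi$ is stationary, which gives (21).

*Perturbed diffusion.* This family is used when $\Lambda/\log^2d\ge\sqrt d$. Take $k=\Lambda/\log^2d$, $f=-x$ and $D=I+E$, where
$$E(x)=\int_0^1a(r)\,(\nabla^2H)(rx)\,dr,\qquad a(r)=e^{-k(1-r^2)/2}.$$
We have $\int_0^1a\le2/k$, and the Frobenius norm of a $d\times d$ matrix is at most $\sqrt d$ times its operator norm. Lemma 8(a) therefore gives
$$\|E\|\le C\sigma\sqrt{\log d/d},\qquad \|\partial_vE\|_F\le C\sigma\omega\sqrt{\log d},\qquad \|\nabla E\|_F^2\le C\sigma^2k\log d .$$
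The tensor $\nabla E$ is symmetric, so $\nabla(Ev)=\partial_vE$. Since $\omega\le L/\log d$, Assumption 1 holds for large $d$.

From $\Delta H=-kH$ and $a'=kra$, we obtain
$$\nabla\cdot E-Ex=-\int_0^1\frac{d}{dr}\big[a(r)\nabla H(rx)\big]dr=-\nabla H(x)+e^{-k/2}\nabla H(0).$$
The time-independent density $\pi$, with velocity zero, thus has residual
$$\mathcal R=x+\nabla\cdot E+(I+E)(\nabla H-x)=E\nabla H+e^{-k/2}\nabla H(0).$$
By Lemma 8(a), $|\mathcal R|\le C\sigma^2\omega\log d+o(1)\le C\sigma^2$ everywhere. Lemma 2, with $(\hat f,\hat D)=(\nabla\log\pi,I)$, and Pinsker's inequality give (21).

**Step 2: the solution is close to $(1+H)\gamma$.** Put
$$\mathcal X=\int(e^H-1-H)\,d\gamma+\frac1k\int\big(|\nabla H|+|x\cdot\nabla H|\big)\,d\gamma .$$
Then $\mathbb E\mathcal X\le\sigma^2+2\sigma/\sqrt k\le2\sigma^2$. So $\mathcal X\le200\sigma^2$ with probability at least $0.99$. For a bounded Lipschitz function $\psi$, the identity $H=-\Delta H/k$ gives
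$$\Big|\int\psi H\,d\gamma\Big|=\frac1k\Big|\int(\nabla\psi-\psi x)\cdot\nabla H\,d\gamma\Big|\le\max\{\sup|\psi|,\sup|\nabla\psi|\}\,\mathcal X. \tag{22}$$
Taking $\psi=1$ shows that $|\int e^Hd\gamma-1|\le2\mathcal X$. Hence $\|\pi-(1+H)\gamma\|_{L^1}\le3\mathcal X$.

For $|\phi|\le1$, the Bismut–Elworthy–Li formula [22] reads
$$\partial_vP_T\phi(x)=\frac1T\,\mathbb E\Big[\phi(X_T)\int_0^T\big\langle G(X_t)^{-1}\partial_vX_t,\ dW_t\big\rangle\Big],$$
where $X$ starts at $x$. Assumption 1 and Itô's formula give $\mathbb E|\partial_vX_t|^2\le C$. So $|\nabla P_T\phi|\le C$.

Apply (22) with $\psi=P_T\phi$ and take the supremum over $\phi$. This gives $\|\gamma P_T-\pi P_T\|_{L^1}\le C\mathcal X$. Together with (21), we conclude that, with probability at least $0.99-o(1)$,
$$\|p_T-(1+H)\gamma\|_{L^1}\le C\sigma^2\le\sigma/400. \tag{23}$$

**Step 3: the field cannot be recovered.** In either family, a collocation point reveals at most $d^2$ linear functionals of $g$. Consider a method with $N\le d^{-2}(d/k)^{k/5}$ points. Extend it arbitrarily to inputs outside the class, keeping the same budget. Condition on its randomness and on its observations, so that $\hat p$ is fixed.

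By Lemma 8(b), $H(x)$ has conditional variance at least $\sigma^2/4$ outside a set of $\gamma$-measure $o(1)$. At each such $x$,
$$\mathbb P\big\{|\hat p(x)/\gamma(x)-1-H(x)|\le\sigma/100\big\}\le0.016 .$$
By Fubini's theorem and Markov's inequality, with probability at least $0.96$ the difference exceeds $\sigma/100$ on a set of $\gamma$-measure at least $1/2$. In that case $\|\hat p-(1+H)\gamma\|_{L^1}\ge\sigma/200$.

Combining this with (23), with probability at least $0.95-o(1)$ the equation is in the class and $\mathrm{TV}(\hat p,p_T)\ge\sigma/800$. This contradicts (3) when $\epsilon\le\epsilon_0=\sigma/1000$. Therefore
$$\log N(\epsilon,d,\Lambda)\ge\tfrac15k\log(d/k)-2\log d .$$
For large $d$, the right-hand side is at least $2\sqrt d$ for the first family and at least $2\Lambda/\log^2d$ for the second. The theorem follows. ∎

### 5.3. A convex problem with an expensive residual

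For $D=I$, Theorem 7 approximates the solution from $\exp(d^{1/2+o(1)})$ points. The next result shows that this budget cannot make the loss (4) small.

**Theorem 10 (Cost of a small residual).** There is $\epsilon_1=\epsilon_1(L,T)>0$ with the following property. Suppose that a collocation method returns a flow with $\mathcal L\le\epsilon_1$, with probability at least $2/3$, for every equation in $\mathcal C_d(0)$ of the form
$$D=I,\qquad f=-\nabla V,\qquad \tfrac12I\preceq\nabla^2V\preceq\tfrac32I .$$
Then, for large $d$, it uses at least $e^{d/\log d}$ points.

*Proof.* Take $k=d/\log d$, $\sigma=b/\sqrt k$ and $V=|x|^2/2-H$, where $b=b(L,T)$ is small. By Lemma 8(a), with probability $1-o(1)$ we have $\|\nabla^2H\|\le Cb\le1/2$ and the equation lies in $\mathcal C_d(0)$.

Since $\mathbb E|\nabla H(x)|^2=b^2$, we also have $\int|\nabla H|^2d\gamma\le100b^2$ with probability at least $0.99$. Let $\Omega$ be the intersection of these two events.

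Apply Lemma 2 to the constant flow $\gamma$, whose residual is $-\nabla H$, and to the returned flow. If $b$ and $\epsilon_1$ are small, then on $\Omega$,
$$\mathcal L\le\epsilon_1\quad\Longrightarrow\quad\mathrm{TV}(\hat p_t,\gamma)\le1/4\ \text{ for all }t\le T. \tag{24}$$

Suppose that the method uses at most $e^k$ points. Condition on its randomness and its observations. Lemma 8(b) applies, and shows that the set
$$U=\{x:\operatorname{Var}(\nabla H(x)\mid\text{observations})\ge b^2/2\}$$
has $\gamma(U)\ge3/4$. If $\hat p_t(U)<1/2$ for some $t$, then (24) shows that the method fails on $\Omega$.

Otherwise, consider $\mathcal R=u+\nabla\log\hat p_t+x-\nabla H$. Either $\mathcal L=\infty$, or $\mathcal R$ is conditionally a Gaussian vector in $L^2(\hat p_t\,dx\,dt)$. In the second case its covariance eigenvalues $\ell_i$ have sum at least $Tb^2/4$. Whatever its mean,
$$\mathbb P\{\mathcal L\le\epsilon_1\}\le e^{1/2}\,\mathbb E\,e^{-\mathcal L/(2\epsilon_1)}\le e^{1/2}\prod_i(1+\ell_i/\epsilon_1)^{-1/2}\le\Big(\frac{4e\epsilon_1}{Tb^2}\Big)^{1/2}.$$
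For small $\epsilon_1$ this is at most $0.1$. The overall success probability is then at most $0.11+o(1)$, a contradiction. ∎

### 5.4. A translated OU problem that requires adaptivity

**Theorem 11 (Non-adaptive sampling).** For large $d$, every non-adaptive method that satisfies (3) on $\mathcal C_d(0)$ with $\epsilon\le1/4$ uses at least $e^{cd}$ points.

*Proof.* Put $\theta=(1-e^{-T/2})/10$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with bounded derivatives and $0\le\chi'\le1$, which vanishes exactly on $(-\infty,\theta]$. Let $v$ be a uniform unit vector orthogonal to $e_d$, and let $\varsigma$ be an independent uniform sign. Take $D=I$ and
$$f(x)=-x+\sqrt d\,v+\varsigma\sqrt d\;\chi\Big(\frac{v\cdot x}{\sqrt{d+|x|^2}}\Big)e_d .$$
This drift is 2-Lipschitz and has $|f(0)|=\sqrt d$, so the equation lies in $\mathcal C_d(0)$.

Let $O_t$ be the stationary OU process with the same initial value and noise. Then
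$$X_t=O_t+\sqrt d\,(1-e^{-t})v+\varsigma z_te_d,\qquad z_t=\sqrt d\int_0^te^{-(t-r)}\chi\Big(\frac{v\cdot X_r}{\sqrt{d+|X_r|^2}}\Big)dr\in[0,\sqrt d].$$
With probability $1-o(1)$, we have $|O_t|\le2\sqrt d$ and $|v\cdot O_t|\le d^{1/4}$ throughout $[0,T]$. On this event $|X_t|\le4\sqrt d$, so the argument of $\chi$ is at least $2\theta$ on $[T/2,T]$. It follows that $z_T\ge c\sqrt d$. Thus $p_T$ gives mass $1-o(1)$ to $\{\varsigma x_d>0\}$, and no single output is accurate for both signs.

The value $f(x)$ depends on $\varsigma$ only if $v\cdot x>\theta|x|$. For a point chosen independently of $v$, this has probability at most $e^{-(d-1)\theta^2/2}$. A non-adaptive method with $N$ points therefore succeeds with probability at most
$$\tfrac12+Ne^{-(d-1)\theta^2/2}.$$
Comparing this with $2/3$ proves the theorem. ∎

## 6. Conclusion

For the uniformly elliptic class of Assumption 1 with a standard Gaussian initial density, approximating the FP solution at a fixed time to a fixed small total variation error takes $\exp((\sqrt d+\Lambda)d^{o(1)})$ collocation points. An arbitrary Lipschitz drift contributes only $\sqrt d$ to the exponent. State-dependent noise leaves the power of $d$ unchanged until $\Lambda$ reaches $\sqrt d$, and determines it from then on.

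The results support one part of the approach of [1] and limit another. Adaptive sampling is necessary for a subexponential number of points, and it is sufficient when $\Lambda\le d^{1-c}$. The probability flow residual is a valid error bound, but making it small takes a nearly exponential number of points, even for a strongly convex potential.

These are worst-case statements about absolute error in high dimension. They are consistent with the small relative errors reported in [1] for structured problems, and Algorithm 1 is not meant for practical use. It remains to find a practical loss that attains the optimal exponent, and to determine the dependence on long time horizons.
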